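# Label Noise Makes Lagrangian Support Vector Machines Fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence factor proved for the Lagrangian support vector machine (LSVM) tends to one as the number $m$ of training points grows, yet its reported iteration counts hardly change. We show that noise in the labels is enough to cause this. Fix any points and any positive semidefinite kernel, and let the labels be independent, each taking either value with probability at least $\eta$. Suppose that no ridge leverage score exceeds a small multiple of $\eta/\log^2 m$. Then, with high probability, the unmodified algorithm reduces its error by a factor $1-\Omega(\eta)$ at **every** step from **every** starting point. This factor does not depend on $m$, the dimension, the kernel or the regularization parameter. Its order in $\eta$ is optimal, and the leverage condition is optimal up to one logarithm. We also bound the eventual factor with the sharp constant, by showing that the support vectors stochastically dominate an independent sample of the data. For a linear kernel the leverage condition can be removed by treating a few points exactly. An arbitrary data matrix with such labels is then handled to accuracy $\epsilon$, with probability 0.9, by $O(\eta^{-1/2}\log(1/\epsilon))$ passes and as many quadratic programs whose size is polylogarithmic in $m$.

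## 1. Introduction

The LSVM algorithm of Mangasarian and Musicant (2001) trains a classifier on $m$ points by the iteration

$$u^{k+1}=Q^{-1}\big(e+(Qu^k-e-\alpha u^k)_+\big),\qquad Q=\frac I\nu+HH',\qquad 0<\beta:=\alpha\nu<2, \tag{1}$$

where the rows of $H$ are the points multiplied by their labels. They prove that the iterates converge to the dual solution $\bar u$, and that each step multiplies $\|Qu^k-Q\bar u\|$ by at most $\|I-\alpha Q^{-1}\|$. This number is at least $1-\beta/\kappa$, where $\kappa=1+\nu\|H\|^2$, and for a linear kernel $\kappa\ge1+\nu m$.

On their largest Adult training set ($m=32562$, $\nu=0.03$, $\beta=1.9$) the guaranteed factor therefore exceeds $0.998$. Their Table 2 nevertheless reports only 55 iterations, against 38 on a set twenty times smaller. On the noise-free checkerboard, with a much larger $\nu$, they ran 100,000 iterations. We ask whether noise in the labels is by itself enough to make LSVM fast.

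There is a simple reason to hope so. LSVM inverts a matrix built from all the points, while the curvature at the solution comes from the support vectors alone. Noise creates support vectors. If these formed an independent sample of the data, the two matrices would be comparable.

Two difficulties arise. First, the support vectors are selected by an optimization that has seen every label. Second, curvature at the solution does not control the iterates far from it. Neither difficulty can be removed by a bound that is uniform over classifiers. For a nonsingular kernel matrix some classifier gives every point a margin above one, and there the loss has no curvature at all. We overcome both by counting labelings instead of classifiers.

Earlier rates that avoid the condition number need other hypotheses or give weaker conclusions. Agarwal et al. (2014) precondition generalized linear models by one fixed matrix, as LSVM does, but their linear rate requires a strongly monotone link. The Newton method of Marteau-Ferey et al. (2019) requires a generalized self-concordant loss. The squared hinge loss of LSVM meets neither requirement. Restricted strong convexity (Agarwal et al., 2012) gives linear convergence down to statistical precision. Hough and Vavasis (2025) use assumptions on the data to stop a first-order SVM solver once its classifier is adequate. Interior point methods such as that of Gu et al. (2023) need no noise, but the bounds known to us cost at least order $mn$ for points in $R^n$, even for sparse data. Steinwart (2003) gives asymptotic lower bounds on the number of support vectors in terms of the noise, whereas we need to control their location in a finite sample. We know of no earlier global linear rate for this problem that is free of $\kappa$, $m$ and $n$ under comparable assumptions. Borrowed techniques are credited where they are used.

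Section 2 describes the label model and obtains the eventual rate. Section 3 proves the central result, a global growth bound for the objective, and Section 4 derives from it the global rate of LSVM. Section 5 treats arbitrary data matrices. Section 6 shows how far the hypotheses and rates are sharp.

A word about notation and background. A prime denotes transposition, $e$ is a vector of ones, and $x_+$ is the componentwise positive part of $x$. We write $\|\cdot\|$ for the 2-norm, $\|v\|_M^2=v'Mv$, and $\succeq$ for the semidefinite order. We use the matrix Chernoff bounds (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\rho$. Then for $0<\theta<1$,

$$\Pr\{\lambda_{\min}(Y)\le(1-\theta)\mu\}\le r\exp\Big(-\frac{\theta^2\mu}{2\rho}\Big)\quad\text{if } \mathbb EY\succeq\mu I, \tag{2}$$

$$\Pr\{\lambda_{\max}(Y)\ge2\mu\}\le r\exp\Big(-\frac{\mu}{3\rho}\Big)\quad\text{if } \mathbb EY=\mu I. \tag{3}$$

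A deterministic positive semidefinite summand may have any norm, since it can be split into small pieces.

## 2. The Support Vector Machine with Random Labels

Write the kernel matrix as $K=GG'\neq0$, and let $g_1',\dots,g_m'$ be the rows of $G$, with $m\ge2$. For a linear kernel and data matrix $A\in R^{m\times n}$ we have $G=[A\ \ {-e}]$. Given labels $d\in\{\pm1\}^m$, the matrix $H$ has rows $d_ig_i'$. Since (1) depends on $G$ only through $K$, we may assume until Section 5 that $G$ has $r=\operatorname{rank}K\le m$ columns.

The primal problem of LSVM, divided by $\nu$, is to minimize

$$F(z)=\frac{\|z\|^2}{2\nu}+\frac12\sum_{i=1}^m(1-d_ig_i'z)_+^2 . \tag{4}$$

Let $\bar z$ be the minimizer, and put

$$y=(e-H\bar z)_+,\qquad \bar s=(H\bar z-e)_+,\qquad S=\{i:y_i>0\}.$$

Then $\bar u=\nu y$, $\bar z=H'\bar u$ and $\bar s=Q\bar u-e$, and $S$ is the set of support vectors. In the variable $s^k=Qu^k-e$, iteration (1) reads

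$$s^{k+1}=\big(s^k-\alpha Q^{-1}(e+s^k)\big)_+ . \tag{5}$$

The Sherman-Morrison-Woodbury identity gives

$$Q^{-1}=\nu(I-HM^{-1}H'),\qquad M=\frac I\nu+\sum_ig_ig_i' . \tag{6}$$

Note that $M$ does not depend on the labels.

From now on the points and $\nu$ are fixed and **the labels are independent random variables**. This covers independent sampling from any distribution, after conditioning on the points. Put

$$\eta_i=\min\{\Pr(d_i=1),\Pr(d_i=-1)\},\qquad \tau=\max_i\,g_i'M^{-1}g_i .$$

The numbers $g_i'M^{-1}g_i$ are the ridge leverage scores. They sum to at most $r$, and the $i$-th is at most $\nu K_{ii}$. We say that the classes have **overlap** $\eta\in(0,\frac12]$ if

$$\frac I\nu+\sum_i\eta_ig_ig_i'\succeq\eta M. \tag{7}$$

This holds when every $\eta_i\ge\eta$, but it also allows many labels to be free of noise.

We shall generate the labels in two stages. First each index $i$ is placed in a set $R$ independently with probability $2\eta_i$. Then the indices in $R$ receive independent fair signs, and the others receive their more probable label.

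**Theorem 1 (Support Vectors Dominate an Independent Sample)** *Let the random set $V$ contain each $i$ independently with probability $\eta_i$. If $\mathcal D$ is a family of subsets of $\{1,\dots,m\}$ that is closed under taking subsets, then*

$$\Pr\{S\in\mathcal D\}\le\Pr\{V\in\mathcal D\}.$$

**Proof** We use the triangular polynomial argument by which Samei et al. (2014) prove Sauer's bound for teaching complexity. Condition on $R$. To each of the $2^{|R|}$ possible labelings $d$, with support vector set $S(d)$, attach the polynomial

$$p_d(\xi)=\prod_{i\in S(d)\cap R}(1+d_i\xi_i).$$

Clearly $p_d(d)\ne0$. Suppose that $p_d(\tilde d)\ne0$ for another of these labelings, so that $\tilde d$ agrees with $d$ on $S(d)$. We claim that $\tilde d$ has the strictly larger optimal value.

Delete from the objective of $d$ the loss terms outside $S(d)$. The resulting function has the same unique minimizer $\bar z$ and the same minimum, and it is a lower bound for the objective of $\tilde d$. Equal optimal values would thus force $\bar z$ to have zero loss under $\tilde d$ outside $S(d)$. This fails at an index where the labels differ, because there $\tilde d_ig_i'\bar z\le-1$. The claim follows.

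When the labelings are ordered by optimal value, the matrix $(p_d(\tilde d))$ is therefore triangular with nonzero diagonal, so the $p_d$ are linearly independent. Those with $S(d)\in\mathcal D$ lie in the span of the monomials $\prod_{i\in U}\xi_i$ with $U\subseteq R$ and $U\in\mathcal D$. Hence

$$\#\{d:S(d)\in\mathcal D\}\le\#\{U\subseteq R:U\in\mathcal D\}.$$

Divide by $2^{|R|}$ and average over $R$. A uniformly chosen subset of the random set $R$ has the law of $V$. □

In particular, for any kernel, at most $\sum_{j\le q}\binom mj$ labelings have $q$ or fewer support vectors. We next combine Theorem 1 with the familiar fact that an eventual rate is governed by a principal submatrix (see, for example, Tao et al., 2016).

**Theorem 2 (Eventual Rate of LSVM)** *Let (7) hold and let $0<\theta<1$. With probability at least $1-r\exp(-\theta^2\eta/(2\tau))$, for every $\beta\in(0,2)$, every $u^0$ and all sufficiently large $k$,*

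$$\|Qu^{k+1}-Q\bar u\|\le\max\{\beta-1,\ 1-(1-\theta)\beta\eta\}\,\|Qu^k-Q\bar u\|. \tag{8}$$

**Proof** Write $M_U=I/\nu+\sum_{i\in U}g_ig_i'$. The sets $U$ for which $M_U\succeq(1-\theta)\eta M$ fails are closed under taking subsets. Apply (2) to $M^{-1/2}M_VM^{-1/2}$, and then Theorem 1. With the stated probability, $M_S\succeq(1-\theta)\eta M$.

On this event $\sum_{i\notin S}g_ig_i'\preceq(1-(1-\theta)\eta)M$. By (6), the principal submatrix of $I-\alpha Q^{-1}$ on the complement of $S$ has its eigenvalues in $[1-\beta,\ 1-(1-\theta)\beta\eta]$.

For $i\in S$ the argument of the plus function in (5) tends to $-\alpha\bar u_i<0$. Thus $s^k-\bar s$ eventually vanishes on $S$. Since the plus function is nonexpansive, (8) follows. □

## 3. Quadratic Growth of the Objective

Theorem 2 does not say how long one must wait. To control the whole iteration we prove that $F$ grows quadratically at every distance from $\bar z$. The weights in the statement will be needed in Section 5.

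**Theorem 3 (Global Quadratic Growth)** *There is an absolute constant $c_0>0$ with the following property. Let $0<\delta<1$, let $\omega_1,\dots,\omega_m\in[0,1]$ be nonrandom weights, and put*

$$x_i=\omega_ig_i,\qquad N=\frac I\nu+\sum_i\eta_ix_ix_i'.$$

*If $x_i'N^{-1}x_i\le\rho:=c_0/\ln^2(m/\delta)$ for every $i$, then with probability at least $1-\delta$,*

$$F(\bar z+v)-F(\bar z)\ge\frac{\|v\|_N^2}{4000}\qquad\text{for all }v. \tag{9}$$

The proof splits the noisy points into many groups. Whatever growth is present outside one group limits the ability of $\bar z$ to adapt to the labels inside it. That group must then contribute growth of its own. Summing over the groups returns more growth than was assumed, unless there was already a constant amount.

**Proof** Put $J=25000$ and $\Lambda=\ln(4Jm/\delta)$. Since $\Lambda\le18\ln(m/\delta)$, the choice $c_0=10^{-10}$ ensures

$$672\,J\rho\Lambda^2\le1. \tag{10}$$

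With $t=d_ig_i'v$, let

$$b_i(v)=\tfrac12(y_i-\bar s_i-t)_+^2-\tfrac12y_i^2+y_it\ \ge0$$

be the excess of the $i$-th loss term over its linearization at $\bar z$. Because $\nabla F(\bar z)=0$,

$$F(\bar z+v)-F(\bar z)=\frac{\|v\|^2}{2\nu}+\sum_ib_i(v). \tag{11}$$

Using $y_i\bar s_i=0$ one checks that

$$b_i(v)\ge\tfrac12t\min\{t,y_i\}\ \text{ if }t\ge0,\qquad b_i(v)=\tfrac12(|t|-\bar s_i)_+^2\ \text{ if }t\le0. \tag{12}$$

*Step 1: the groups.* Assign each index of $R$ independently and uniformly to one of $R_1,\dots,R_J$. The matrix $Y_j=\frac{2}{J\nu}I+\sum_{i\in R_j}x_ix_i'$ has mean $\frac2JN$. Apply (2) with $\theta=\frac12$, and (3), to $N^{-1/2}Y_jN^{-1/2}$. Outside an event of probability at most $2Jm\exp(-1/(4J\rho))\le\delta/2$, we obtain for all $j$ and $v$

$$\frac{\|v\|_N^2}{J}-\frac{2\|v\|^2}{J\nu}\ \le\ \sum_{i\in R_j}(x_i'v)^2\ \le\ \frac{4\|v\|_N^2}{J}. \tag{13}$$

Fix groups satisfying (13). The labels in them remain independent fair signs. For each labeling define

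$$c(d)=\min_j\ \inf_{v\ne0}\ \frac{\|v\|^2/(2\nu)+\sum_{i\notin R_j}b_i(v)}{\|v\|_N^2},\qquad a(d)=\min\Big\{\frac14,\ \frac{Jc(d)}{24}\Big\}. \tag{14}$$

The term $\|v\|^2/(2\nu)$ makes $c(d)$ positive. By (11) it suffices to show that $c(d)\ge1/4000$ with conditional probability at least $1-\delta/2$.

Let $\sigma\in\{-1,0,1\}^m$ and $L>0$. Call an index $i$ with $\sigma_i\ne0$ **soft** for $(d,\sigma,L)$ if

$$d_i=\sigma_i\ \text{ and }\ y_i\le a(d)L\omega_i,\qquad\text{or}\qquad d_i=-\sigma_i\ \text{ and }\ \omega_i\bar s_i\ge L/2.$$

Otherwise call it **firm**. We have

$$b_i(v)\ge\tfrac12a(d)L^2\qquad\text{if $i$ is firm and }\sigma_ix_i'v\ge L. \tag{15}$$

Indeed, here $\omega_i>0$ and $|t|\ge L/\omega_i\ge L$. If $d_i=\sigma_i$, then $t>0$ and $ty_i\ge a(d)L^2$. If $d_i=-\sigma_i$, then $t<0$ and $|t|-\bar s_i\ge L/2$. In both cases (15) follows from (12) and $a(d)\le\frac14$.

*Step 2: the labels of soft indices can be reconstructed.* Fix $\sigma$, a group $R_j$ and a set $C\subseteq R_j\cap\operatorname{supp}\sigma$. Suppose that two labelings $d$ and $\tilde d$ satisfy the following:

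- they coincide outside $C$;
- they agree with $\sigma$ at equally many indices of $C$;
- all of $C$ is soft for $(d,\sigma,L)$ and for $(\tilde d,\sigma,\tilde L)$, for some $L,\tilde L>0$.

We claim that $d=\tilde d$.

Suppose not, and assume by symmetry that $L\ge\tilde L$. Let $\Delta\subseteq C$ be the set where the labelings differ. Let $\tilde z,\tilde y$ belong to $\tilde d$, and put

$$v=\tilde z-\bar z,\quad X^2=\sum_{i\in\Delta}(x_i'v)^2,\quad \hat c=\max\{c(d),c(\tilde d)\},\quad \hat a=\max\{a(d),a(\tilde d)\}.$$

Exactly half of the indices of $\Delta$ have $d_i=-\sigma_i$ and $\tilde d_i=\sigma_i$. At these, $\sigma_ig_i'\bar z=-1-\bar s_i$ and $\sigma_ig_i'\tilde z\ge1-\tilde y_i$, so that

$$\sigma_ix_i'v\ge\omega_i\bar s_i-\omega_i\tilde y_i\ge L/4.$$

Hence $X^2\ge L^2|\Delta|/32>0$, and $L\sqrt{|\Delta|}<6X$.

Let $P$ be the objective (4) without the terms in $\Delta$. It is the same function for both labelings, and optimality gives

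$$\nabla P(\tilde z)-\nabla P(\bar z)=\sum_{i\in\Delta}(\tilde y_i\tilde d_i-y_id_i)g_i. \tag{16}$$

At each $i\in\Delta$, the labeling that disagrees with $\sigma_i$ has zero error, and the other has error at most $\hat aL\omega_i$.

Take the inner product of (16) with $v$. The left side becomes the excess of $P(\tilde z)$ over the linearization of $P$ at $\bar z$, plus the same quantity with the two points exchanged. Since $\Delta\subseteq R_j$, this is at least $\hat c\|v\|_N^2$ by (14). The Cauchy-Schwarz inequality, (13) and (14) now give

$$\hat c\|v\|_N^2\le\hat aL\sqrt{|\Delta|}\,X<6\hat aX^2\le\frac{24\hat a}{J}\|v\|_N^2\le\hat c\|v\|_N^2.$$

This contradiction proves the claim.

We now count as in sample compression (Floyd and Warmuth, 1995). Let $U=R_j\cap\operatorname{supp}\sigma$ and $q=|U|$, and fix the labels outside $U$. Consider a labeling for which, for some $L>0$, fewer than $q/10$ indices of $U$ are firm. By the claim, it is determined by the set of these firm indices, their labels, and the number of agreements with $\sigma$ on the rest of $U$. The number of such labelings is thus at most

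$$(q+1)\sum_{l\le q/10}\binom ql2^l\ \le\ (m+1)\,16^{q/10}(1+2/16)^q\ \le\ (m+1)\,2^q\exp(-q/4).$$

Consequently,

$$\Pr\{\text{for some $L>0$, fewer than $q/10$ indices of $U$ are firm}\}\le(m+1)\exp(-q/4). \tag{17}$$

*Step 3: few sign vectors are needed.* We decompose $(x_i'v)_i$ into level sets, in the manner of Bourgain et al. (1989), and cover each level by the perceptron argument of Zhang (2002).

Let $\ell=\lceil\log_4m\rceil\le\Lambda$, and let $\lambda_h=2^{-h}\sqrt\rho$ for $h=1,\dots,\ell$. Given $h$ and $\|v\|_N=1$, start from $\hat v=0$. While some $i$ has $|x_i'(v-\hat v)|>\lambda_h/2$, add $\pm\frac{\lambda_h}{2\rho}N^{-1}x_i$ to $\hat v$, taking the sign of $x_i'(v-\hat v)$. Each addition decreases $\|v-\hat v\|_N^2$ by more than $\lambda_h^2/(4\rho)=4^{-h-1}$. The process therefore stops within $4^{h+1}$ steps, at one of at most $(2m+1)^{4^{h+1}}$ vectors.

Put $\sigma_i=\operatorname{sign}(x_i'\hat v)$ if $|x_i'\hat v|\ge3\lambda_h/2$, and $\sigma_i=0$ otherwise. We obtain a nonrandom family $\Sigma_h$ of at most $\exp(4^{h+1}\Lambda)$ sign vectors. For every $v\ne0$, with $L_h=\lambda_h\|v\|_N$, some $\sigma^h\in\Sigma_h$ satisfies

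$$\sigma^h_i\ne0\ \Rightarrow\ \sigma^h_ix_i'v\ge L_h,\qquad |x_i'v|\ge2L_h\ \Rightarrow\ \sigma^h_i\ne0. \tag{18}$$

Apply (17) to all $j$, $h$ and $\sigma\in\Sigma_h$ for which $q\ge20\cdot4^h\Lambda$. The total failure probability is at most

$$J\sum_{h\ge1}\exp\big((4\cdot4^h+1-5\cdot4^h)\Lambda\big)\le2J\exp(-3\Lambda)\le\delta/2.$$

Outside this event, for all $j$, $h$, $\sigma\in\Sigma_h$ and $L>0$,

$$\#\{i\in R_j\text{ firm for }(d,\sigma,L)\}\ \ge\ \tfrac1{10}\big(|R_j\cap\operatorname{supp}\sigma|-20\cdot4^h\Lambda\big). \tag{19}$$

*Step 4: the growth constant improves itself.* Let $d$ satisfy (19), and let $v\ne0$. Put $q_{jh}=|R_j\cap\operatorname{supp}\sigma^h|$, and let $f_{jh}$ be the number of indices of $R_j$ that are firm for $(d,\sigma^h,L_h)$.

Every index has $|x_i'v|\le\sqrt\rho\,\|v\|_N=2L_1$. If $|x_i'v|\ge2L_\ell$, then $2L_h\le|x_i'v|<4L_h$ for some $h$, and $i\in\operatorname{supp}\sigma^h$ by (18). The remaining indices have $(x_i'v)^2<4\rho\|v\|_N^2/m$. Therefore

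$$\sum_hL_h^2q_{jh}\ge\frac1{16}\sum_{i\in R_j}(x_i'v)^2-\frac\rho4\|v\|_N^2.$$

Moreover $\sum_h20\cdot4^h\Lambda L_h^2\le20\rho\Lambda^2\|v\|_N^2$.

In any nonempty subset of the numbers $L_h^2$, the largest is at least $\frac34$ of the sum. Hence (15), (19), (13) and (10) yield

$$\begin{aligned}\sum_{i\in R_j}b_i(v)&\ge\frac{3a(d)}8\sum_hL_h^2f_{jh}\\&\ge\frac{3a(d)}{1280}\Big(\sum_{i\in R_j}(x_i'v)^2-336\rho\Lambda^2\|v\|_N^2\Big)\\&\ge\frac{3a(d)}{1280}\Big(\frac{\|v\|_N^2}{2J}-\frac{2\|v\|^2}{J\nu}\Big).\end{aligned}$$

Sum this over any $J-1$ of the groups and add $\|v\|^2/(2\nu)$, which absorbs the negative terms. By (14),

$$c(d)\ge\frac{J-1}{J}\cdot\frac{3a(d)}{2560}\ge\frac{a(d)}{1000}=\min\Big\{\frac1{4000},\ \frac{25}{24}c(d)\Big\}.$$

Since $0<c(d)<\infty$, we conclude that $c(d)\ge1/4000$. □

## 4. Global Rate of LSVM for Linear and Nonlinear Kernels

We can now replace the factor $\|I-\alpha Q^{-1}\|$ by one that involves only $\beta$ and $\eta$. The passage from quadratic growth to a linear rate is standard (Necoara et al., 2019). We give it in full so as to cover all $\beta<2$.

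**Theorem 4 (Global Rate of LSVM)** *Let $K$ be any positive semidefinite kernel matrix, let the labels be independent with overlap $\eta$, and let $0<\delta<1$. Suppose that*

$$\tau\le\frac{c_0\,\eta}{\ln^2(m/\delta)}. \tag{20}$$

*Then with probability at least $1-\delta$, for every $\beta\in(0,2)$, every $u^0\in R^m$ and every $k\ge0$,*

$$\|Qu^{k+1}-Q\bar u\|^2\le\Big(1+\frac{\beta(2-\beta)\eta}{8000}\Big)^{-1}\|Qu^k-Q\bar u\|^2. \tag{21}$$

*On the same event, the standard start $u^0=Q^{-1}e$ satisfies $\|Qu^0-Q\bar u\|^2\le4000\,m/\eta$.*

**Proof** Take all $\omega_i=1$ in Theorem 3. By (7) we have $N\succeq\eta M$, so $g_i'N^{-1}g_i\le\tau/\eta$. Hence, with probability at least $1-\delta$,

$$F(z)-F(\bar z)\ge\mu\|z-\bar z\|_M^2\quad\text{for all }z,\qquad\mu=\eta/4000.$$

Put $W=Q^{-1}/\nu$, so that $0\prec W\preceq I$. By (6),

$$\Phi(s):=\tfrac12\|e+s\|_W^2=\min_z\Big\{\frac{\|z\|^2}{2\nu}+\frac12\|e+s-Hz\|^2\Big\}. \tag{22}$$

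We have $\Phi(\bar s)=F(\bar z)$ and $\nabla\Phi(\bar s)=y$. Iteration (5) is $s^{k+1}=(s^k-\beta\nabla\Phi(s^k))_+$.

Let $s\ge0$, let $z$ attain the minimum in (22), and put $p=(Hz-e)_+$. Componentwise comparison gives $\|e+s-Hz\|^2\ge\|(e-Hz)_+\|^2+\|s-p\|^2$. Also $\|p-\bar s\|\le\|z-\bar z\|_M$. Thus

$$\Phi(s)-\Phi(\bar s)\ge\mu\|p-\bar s\|^2+\tfrac12\|s-p\|^2\ge\frac\mu2\|s-\bar s\|^2. \tag{23}$$

Now write $\xi=s^k-\bar s$ and $\zeta=s^{k+1}-\bar s$. The variational inequality for the projection onto the nonnegative orthant gives

$$\|\xi\|^2-\|\zeta\|^2\ge\|\xi-\zeta\|^2+2\beta(y+W\xi)'\zeta.$$

Here $y'\zeta=y's^{k+1}\ge0$, and $2\beta(\xi-\zeta)'W\zeta\ge-\|\xi-\zeta\|^2-\beta^2\|\zeta\|_W^2$. Therefore

$$\|\xi\|^2-\|\zeta\|^2\ge2\beta y'\zeta+\beta(2-\beta)\|\zeta\|_W^2\ge\beta(2-\beta)\big(\Phi(s^{k+1})-\Phi(\bar s)\big).$$

Together with (23) this proves (21). The standard start is $s^0=0$, so the last assertion follows from (23) and $\Phi(0)\le m/2$. □

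The published code takes $\beta=1.9$ and stops when $\|u^{k+1}-u^k\|\le\text{tol}$. Since $\|Q^{-1}\|\le\nu$, on the event of Theorem 4 it stops within

$$O\Big(\frac1\eta\log\Big(2+\frac{\nu\sqrt{m/\eta}}{\text{tol}}\Big)\Big)$$

iterations.

Condition (20) holds in two quite different situations.

1. For a linear kernel whose leverage scores are of comparable size, $\tau=O(n/m)$. It then suffices that $m$ exceed a constant multiple of $n\eta^{-1}\ln^2(m/\delta)$, however large $\nu$ and $\kappa$ may be.
2. For any kernel with $K_{ii}\le1$, such as the Gaussian kernel, $\tau\le\nu$. It then suffices that $\nu\le c_0\eta/\ln^2(m/\delta)$, with no assumption on the points. Here $\kappa$ can still be of order $\nu m$.

## 5. Arbitrary Data Matrices

We now return to $G=[A\ \ {-e}]$ with its $n+1$ columns and drop all assumptions on the points. Theorem 3 remains valid if $G$ is rank deficient, because on the null space of $G$ both $F$ and $N$ consist of the regularization term alone.

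The idea is to keep the loss terms of a small set $T$ intact. Put

$$f(z)=\tfrac12\sum_{i\notin T}(1-d_ig_i'z)_+^2,$$

and consider the proximal gradient step

$$z^+=\arg\min_\zeta\Big\{\nabla f(z)'\zeta+\tfrac12\|\zeta-z\|_B^2+\frac{\|\zeta\|^2}{2\nu}+\tfrac12\sum_{i\in T}(1-d_ig_i'\zeta)_+^2\Big\}. \tag{24}$$

For $T=\emptyset$ and $B=H'H$ this is LSVM with $\beta=1$, written in the primal variable. In general it costs one pass over the data and one convex quadratic program in $n+1+|T|$ variables. Our selection of $T$ adapts the reweighting and uniform sampling ideas of Cohen et al. (2015). We write $\operatorname{nnz}(G)$ for the number of nonzero entries of $G$.

**Algorithm 5 (LSVM with Exceptional Points & Its Complexity)** *Let $A$ and $\nu>0$ be arbitrary, let the labels be independent with all $\eta_i\ge\eta$ for a known $\eta>0$, and let $0<\epsilon\le\frac12$. Put $\delta=1/60$, $\tau_0=c_0\eta/\ln^2(m/\delta)$ and $p=\delta\tau_0/(n+1)$.*

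1. *Sample each point independently with probability $p$, and form $\hat M=I/\nu+\sum_{\text{sampled}}g_ig_i'$.*
2. *Estimate every $g_i'\hat M^{-1}g_i$ within a factor of two. Let $T$ consist of the indices whose estimate exceeds $\tau_0/2$.*
3. *With $M_0=I/\nu+\sum_{i\notin T}g_ig_i'$, compute a matrix $B$ such that $M_0\preceq B\preceq3M_0$.*
4. *Starting from $z=0$, perform $\lceil\log_2(1/\epsilon)\rceil$ rounds of FISTA (Beck and Teboulle, 2009) based on (24). Each round has $\lceil220/\sqrt\eta\rceil$ steps and starts from the output of the previous round.*

*With probability at least $0.9$ over the labels and the random choices of the algorithm, the output satisfies*

$$F(z)-F(\bar z)\le\epsilon\,(F(0)-F(\bar z)),$$

*and the work consists of*

$$O\big(\operatorname{nnz}(G)\,(\log m+\eta^{-1/2}\log(1/\epsilon))\big)+\operatorname{poly}(n,\log m)$$

*arithmetic operations, together with setting up and solving $O(\eta^{-1/2}\log(1/\epsilon))$ convex quadratic programs, each with $O(n^2\eta^{-2}\log^4m)$ variables and constraints.*

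**Proof** We first construct weights, which are used only in the analysis. For $\pi\in R^m$ with $\pi\le0$, put $\omega_i^2=\exp(\pi_i)$ and $M_\omega=I/\nu+\sum_i\omega_i^2g_ig_i'$. The function $\ln\det M_\omega-\tau_0e'\pi$ is coercive on $\pi\le0$, because its first term is bounded below. At a minimizer, the first-order conditions say that

$$\omega_i^2g_i'M_\omega^{-1}g_i\le\tau_0,\quad\text{with equality on }T_0:=\{i:\omega_i<1\}.$$

The left sides sum to at most $n+1$, so $|T_0|\le(n+1)/\tau_0$. For these weights $N\succeq\eta M_\omega$. By Theorem 3, except with probability $\delta$,

$$F(z)-F(\bar z)\ge\frac{\eta}{4000}\|z-\bar z\|_{M_\omega}^2\quad\text{for all }z. \tag{25}$$

Each of the following five statements also fails with probability at most $\delta$.

(i) The sample misses $T_0$. This holds because $p|T_0|\le\delta$.

(ii) The sampled matrices $g_ig_i'$ have at most $\operatorname{nnz}(G)$ nonzero entries in total. The expected number is at most $p(n+1)\operatorname{nnz}(G)\le\delta\operatorname{nnz}(G)$, so Markov's inequality applies.

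(iii) All estimates in step 2 are correct. We project the vectors $\hat M^{-1/2}g_i$ onto $O(\log m)$ independent Gaussian directions, as in Spielman and Srivastava (2011). This costs $O(\operatorname{nnz}(G)\log m)+\operatorname{poly}(n,\log m)$.

(iv) At most $5(n+1)/(\delta p\tau_0)$ indices have $g_i'\hat M^{-1}g_i>\tau_0/4$. To see this, let $q_i\ge g_i'\hat M^{-1}g_i$ be the same quantity computed with point $i$ omitted from the sample. It is independent of whether $i$ is sampled, and a sampled point has leverage score $q_i/(1+q_i)$ in $\hat M$. Hence $p\sum_i\mathbb E[q_i/(1+q_i)]\le n+1$. Since $q_i>\tau_0/4$ implies $q_i/(1+q_i)\ge\tau_0/5$, Markov's inequality gives the claim.

(v) Step 3 succeeds in time $O(\operatorname{nnz}(G))+\operatorname{poly}(n)$. For any fixed failure probability, a sparse subspace embedding produces in this time a matrix $E$ lying between $\frac12$ and $\frac32$ times $\sum_{i\notin T}g_ig_i'$ (Clarkson and Woodruff, 2013; Nelson and Nguyen, 2013). Take $B=I/\nu+2E$.

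With probability at least $1-6\delta=0.9$, statements (25) and (i)–(v) all hold. By (iii) and (iv), $|T|=O(n^2\eta^{-2}\log^4m)$. By (i), $\hat M\preceq M_\omega$, so every $i\in T_0$ has $g_i'\hat M^{-1}g_i\ge\tau_0/\omega_i^2>\tau_0$. Thus $T\supseteq T_0$ and $B\preceq3M_0\preceq3M_\omega$. Inequality (25) now gives

$$F(z)-F(\bar z)\ge\frac{\eta}{12000}\|z-\bar z\|_B^2.$$

Since $B\succeq M_0$, the gradient of $f$ is 1-Lipschitz in the geometry of $\|\cdot\|_B$. By Beck and Teboulle (2009, Theorem 4.4), $k$ steps of FISTA from $z^0$ leave an objective gap of at most $2\|z^0-\bar z\|_B^2/(k+1)^2$. This is at most $24000/(\eta(k+1)^2)$ times the gap at $z^0$. Each round therefore halves the gap. □

## 6. Examples and Comparisons

Our examples use the kernel form of LSVM, with $K=GG'$ and $\nu=1$. Each label equals $-1$ with probability $\eta$, so that (7) holds.

They rest on one observation. Suppose that the $g_i$ are scalars, that $y+\bar s>0$, and that some point is not a support vector. Start (5) at $\bar s$ plus a small multiple of the vector with entries $d_ig_i$ outside $S$ and zero on $S$. By (6), the error remains a multiple of this vector, and every step multiplies it by exactly

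$$1-\beta\,\frac{1+\sum_{i\in S}g_i^2}{1+\sum_ig_i^2}. \tag{26}$$

**Proposition 6 (Sharpness)** *Fix $0<\eta<\frac12$ and $0<\beta<2$.*

*(a) For every $\epsilon>0$ there are points with $\tau<\epsilon$ such that, with probability at least $1-\epsilon$, LSVM from some start converges with a constant factor of at least $1-\beta\eta-\epsilon$.*

*(b) For every $r\ge55$ there are points of rank $r$, with $m=O(r\eta^{-1}\ln r)$, $\tau\le16\eta/\ln r$ and $\kappa$ arbitrarily large, such that the following holds with probability at least $1-\exp(-\sqrt r)$. From some start LSVM converges with factor exactly $1-2\beta/\kappa$.*

**Proof** (a) Take $qb^3$ scalar points equal to $1$ and $q$ equal to $b^2$, where $b\ge2$ and $q$ are integers. Then $\tau<1/q$. As $q\to\infty$, in probability,

$$\frac1q\,\frac{dF}{dz}(b^{-2})\to-(1-2\eta)b^3+b+2\eta b^2,$$

which is negative for large $b$. The derivative at $z=1$ is positive. Hence $b^{-2}<\bar z<1$ with probability tending to one. In that case $y+\bar s>0$, and the points outside $S$ are exactly those equal to $b^2$ with label $+1$. The fraction in (26) tends to $(1+\eta b)/(1+b)$. Choose first $b$ and then $q$ large.

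(b) Let $q=\lfloor\ln r/(8\eta)\rfloor\ge1$ and $b>2$. For each of the $r$ coordinate vectors of $R^r$, take that vector once and its multiple by $b$ a total of $q$ times. Then $\kappa=2+qb^2$ and $\tau<1/q\le16\eta/\ln r$.

The iteration separates into $r$ independent scalar problems. In each of them all labels equal $+1$ with probability $(1-\eta)^{q+1}\ge\exp(-4\eta q)\ge r^{-1/2}$. With the stated probability this happens in at least one. There $\bar z=\frac12$, the short point is the only support vector, and (26) equals $1-2\beta/\kappa$. Start the other scalar problems at their solutions. □

Part (a) shows that the coefficient of $\eta$ in (8) is best possible as $\theta\to0$, and that (21) has the right order in $\eta$. Part (b) shows that the requirement that $\tau$ be a small multiple of $\eta/\ln r$, implicit in Theorem 2, can be relaxed by at most a constant factor. It also shows that, for fixed $\eta$, condition (20) can be relaxed by at most a factor of order $\ln m$. Finally, a single block of (b) with all labels $+1$ has $\tau<1/(m-1)$ and factor $1-2\beta/\kappa$. Small leverage without noise therefore gives no speedup.

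For $\beta=1.9$, the factor in (8) equals $0.9$ as soon as $(1-\theta)\eta\ge1/19$. A factor of $0.9$ and an initial error proportional to $\sqrt m$ would add about 14 iterations between $m=1605$ and $m=32562$. Mangasarian and Musicant observed 17. This is only a heuristic check, since we have not verified our hypotheses on the Adult data. The constants in Theorems 3 and 4 and Algorithm 5, unlike those in Theorem 2, are much too poor to give numerical predictions at that size.

## 7. Conclusion

The abundance of support vectors, usually counted against the quadratic penalty of LSVM, also has a computational benefit. When the labels are independent with overlap $\eta$ and the leverage scores are small, the support vectors represent the data in every direction. The one matrix that LSVM inverts is then a good preconditioner along the entire iteration, and $O(1/\eta)$ steps halve the error for any kernel. For a linear kernel with noise in every label, exact treatment of a few points removes all assumptions on the data matrix.

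Two questions remain open. One is whether the global rate holds with one logarithm in (20), as the eventual rate does. The other is whether the global constants can be brought close to the sharp constant of Theorem 2.

## References

A. Agarwal, S. M. Kakade, N. Karampatziakis, L. Song, and G. Valiant. Least squares revisited: Scalable approaches for multi-class prediction. In *ICML*, 2014.

A. Agarwal, S. Negahban, and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics*, 40, 2012.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2, 2009.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

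M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21, 1995.

Y. Gu, Z. Song, and L. Zhang. Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735, 2023.

M. Hough and S. A. Vavasis. Data-dependent complexity of first-order methods for support vector machines. arXiv:2512.03947, 2025.

O. L. Mangasarian and D. R. Musicant. Lagrangian support vector machines. *Journal of Machine Learning Research*, 1:161–177, 2001.

U. Marteau-Ferey, F. Bach, and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In *NeurIPS*, 2019.

I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175, 2019.

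J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

R. Samei, P. Semukhin, B. Yang, and S. Zilles. Algebraic methods proving Sauer's bound for teaching complexity. *Theoretical Computer Science*, 558, 2014.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4, 2003.

S. Tao, D. Boley, and S. Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. *SIAM Journal on Optimization*, 26, 2016.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.
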